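# EXACT CONDITIONS ON THE RELAXATION WEIGHTS OF AN INERTIAL KM-TYPE ALGORITHM FOR SPLIT INCLUSION AND HIERARCHICAL FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khairoowala, Husain and Furkan stated a weak convergence theorem for an inertial Krasnoselski-Mann (KM) type method in which $N$ strict pseudocontractions are relaxed with arbitrary weights in $(0,1)$. We show that the theorem fails for some weights, and we determine exactly the weight sequences for which it holds. For general nonexpansive mappings, the condition is the divergence of $2^{N-1}$ explicit series, and no smaller number of series can express it.

We then remove their asymptotic hypothesis on the hierarchical step, keep their two summability conditions, and assume that the outer relaxation parameter stays away from $1$. For odd data, in particular linear data, the method converges weakly for every choice of weights. For odd nonexpansive mappings, the weights that always lead to a common fixed point are characterized by the generation of a free group. This condition requires doubly exponentially many series.

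2020 *Mathematics Subject Classification.* 47H09; 47H10; 47J25; 20E05.

*Keywords.* Krasnoselski-Mann iteration, Strictly pseudocontractive mapping, Hierarchical fixed point problem, Split monotone variational inclusion problem, Relaxation weights, Free group.

## 1. Introduction

Let $\Xi_1,\Xi_2$ be real Hilbert spaces, and write $\mathrm F(T)$ for the fixed point set of a mapping $T$. For $l\in[0,1)$, a mapping $A:\Xi_1\to\Xi_1$ is $l$-strictly pseudocontractive if
$$\|Ax-Ay\|^2\le\|x-y\|^2+l\|(I-A)x-(I-A)y\|^2,\qquad \forall x,y\in\Xi_1 .$$
Let $A_i$ be $l_i$-strictly pseudocontractive for $1\le i\le N$, with $F:=\bigcap_i\mathrm F(A_i)\ne\emptyset$, and let $S:\Xi_1\to\Xi_1$ be nonexpansive. The hierarchical fixed point problem asks for $q\in F$ with
$$\langle q-Sq,\,q-z\rangle\le0,\qquad\forall z\in F. \tag{1.1}$$
Its solution set is denoted by $\Phi$.

For $j=1,2$, let $M_j$ be maximal monotone and $h_j$ be $\eta_j$-inverse strongly monotone on $\Xi_j$. Let $B:\Xi_1\to\Xi_2$ be bounded and linear. The split monotone variational inclusion problem of Moudafi [14] asks for $q\in\Xi_1$ with
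$$0\in h_1(q)+M_1(q),\qquad 0\in h_2(Bq)+M_2(Bq). \tag{1.2}$$
Its solution set is denoted by $\Omega$, and we put $\mathcal J=\Omega\cap\Phi$. Moudafi's method for (1.2) iterates the mapping
$$R=U\big(I+\gamma B^*(W-I)B\big),$$
where $U=(I+\lambda M_1)^{-1}(I-\lambda h_1)$, $W=(I+\lambda M_2)^{-1}(I-\lambda h_2)$, $0<\gamma<\|B\|^{-2}$ and $0<\lambda<2\min\{\eta_1,\eta_2\}$.

Building on Moudafi [13] and Kazmi et al. [11], Khairoowala, Husain and Furkan [12] proposed the following method for finding a point of $\mathcal J$. Fix $\xi_i\in[l_i,1)$. For $\delta=(\delta^1,\dots,\delta^N)\in[0,1]^N$, where the superscripts are indices, put
$$T_i=\xi_iI+(1-\xi_i)A_i,\qquad T_{i,t}=(1-t)I+tT_i,\qquad Q_\delta=T_{N,\delta^N}\cdots T_{1,\delta^1}.$$
Given $x_0,x_1\in\Xi_1$, compute
$$\begin{cases}w_m=x_m+\vartheta_m(x_m-x_{m-1}),\\ y_m=(1-\alpha_m)w_m+\alpha_m\big(\tau_mSw_m+(1-\tau_m)Q_{\delta_m}w_m\big),\\ x_{m+1}=Ry_m,\qquad m\ge1,\end{cases} \tag{1.3}$$
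where $\alpha_m,\tau_m\in(0,1)$, $0\le\vartheta_m\le\vartheta<1$ and $\delta_m\in(0,1)^N$. In [12] the mappings may be defined on closed convex subsets. Since $w_m$ can leave such a subset, we take them to be defined everywhere.

Theorem 3.1 of [12] asserts that $\{x_m\}$ converges weakly to a point of $\mathcal J$ whenever $\mathcal J\neq\emptyset$ and
$$\text{(i)}\ \sum_m\vartheta_m\|x_m-x_{m-1}\|<\infty,\qquad \text{(ii)}\ \sum_m\tau_m<\infty,\qquad \text{(iii)}\ \frac{\|y_m-w_m\|}{\alpha_m\tau_m}\to0 .$$
The statement places no further restriction on the weights $\delta_m$, but the proof assumes that a subsequence converges to an interior point of the cube. We ask exactly how the weights may approach the boundary.

For a single nonexpansive mapping, the KM iteration with steps $t_m$ is governed by the classical condition $\sum t_m(1-t_m)=\infty$ of Groetsch [9] and Reich [15]. Bartz, Bauschke and Gao [2] recently obtained strong convergence under this condition in the linear case. Compositions with varying parameters are studied in [5, 6], where the limit is identified by making each factor sufficiently averaged on its own. Products of finitely many mappings in arbitrary order were treated by Amemiya and Ando [1], Dye and Reich [7], and Elsner, Koltracht and Neumann [8]. Those theorems do not cover the continuum of mappings $Q_\delta$, and they fail for general compact families. For example, successive projections onto lines in the plane that turn through the angles $1/m$ need not converge.

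We know of no earlier necessary and sufficient condition on the weights in (1.3) for $N\ge2$. The difficulty is that factors with weights near $1$ can undo one another, so the condition couples the indices. We prove the following.

* Theorem 3.1 characterizes the weights for which the assertion of [12] is true.
* Theorems 3.2 and 3.3 drop (iii) and assume $\sup\alpha_m<1$ and $\Omega\cap F\neq\emptyset$. They give convergence for arbitrary weights in finite dimension, and weak convergence for odd data in any dimension. They also characterize the weights for which the limit always lies in $\Omega\cap F$ (for odd data, when all $\xi_i=l_i$).
* Corollary 4.3 bounds from below the number of series in any test for these properties.

## 2. Preliminaries

We first recall three known results. A mapping is averaged if it equals $(1-t)I+tT$ with $T$ nonexpansive and $0<t<1$.

**Lemma 2.1** (Demiclosedness principle [4]). *If $T$ is nonexpansive on a Hilbert space, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

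**Lemma 2.2** ([4, 6, 14]). *Let $\Omega\ne\emptyset$. Then $R$ is averaged and $\mathrm F(R)=\Omega$. Hence there is $\nu>0$ such that*
$$\|Ry-z\|^2\le\|y-z\|^2-\nu\|y-Ry\|^2,\qquad \forall y\in\Xi_1,\ z\in\Omega,$$
*and every sequence with $\sum\|x_{m+1}-Rx_m\|<\infty$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** (M. Hall [10]). *If $H$ is a finitely generated subgroup of a free group and $g\notin H$, then some subgroup of finite index contains $H$ but not $g$.*

The numbers $N,l_i,\xi_i$ are fixed throughout. Put
$$\kappa_i=\frac{1-l_i}{1-\xi_i}\ge1,\qquad \Lambda=\{i:\xi_i=l_i\}=\{i:\kappa_i=1\}.$$
Strict pseudocontractivity of $A_i$ says exactly that $I-T_i$ is $\kappa_i/2$-inverse strongly monotone. Thus $T_i$ is nonexpansive and $\mathrm F(T_i)=\mathrm F(A_i)$. For $i\in\Lambda$, every nonexpansive mapping can occur as $T_i$.

**Definition 2.4.** A *face* of $[0,1]^N$ is obtained by fixing some of the coordinates, possibly none, at $0$ or $1$. A *complex* is a union of faces that contains the vertex $0$. We write $d(\delta,K)$ for the $\ell^1$-distance from $\delta$ to $K$.

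The intersection of two complexes $K,K'$ is a complex, and
$$d(\delta,K\cap K')\le N\big(d(\delta,K)+d(\delta,K')\big). \tag{2.1}$$
To see this, take a face of each that is nearest to $\delta$. If these faces meet, the distance to their intersection is at most the sum of the two distances. If they do not meet, that sum is at least $1$, while the left side is at most $N$.

**Definition 2.5.** For $E=\{i_1<\dots<i_s\}\subset\{1,\dots,N\}$, let $Z_E$ be the union of the face $\{\delta^{i_1}=0\}$ and the faces
$$\{\delta^{i_1}=\delta^{i_r}=1,\ \ \delta^{i_k}=0\text{ for }1<k<r\},\qquad 2\le r\le s.$$
The distance to this complex is
$$\rho_E(\delta)=\min\Big\{\delta^{i_1},\ \min_{2\le r\le s}\Big(2-\delta^{i_1}-\delta^{i_r}+\sum_{1<k<r}\delta^{i_k}\Big)\Big\},$$
which equals $\delta^{i_1}$ when $s=1$. Let $\mathcal E$ consist of the singletons $\{j\}$ with $j\notin\Lambda$ and, if $\Lambda\neq\emptyset$, the subsets of $\Lambda$ that contain $\max\Lambda$.

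**Definition 2.6.** Let $G$ be the free group on $g_1,\dots,g_N$. To a vertex $\varepsilon\in\{0,1\}^N$ associate the word $g^\varepsilon=g_N^{\varepsilon^N}\cdots g_1^{\varepsilon^1}$. A complex is *generating* if the words of its vertices generate $G$.

Fix $p\in F$. For $x\in\Xi_1$ and $\delta\in[0,1]^N$, define $u_i=u_i(\delta,x)$ by $u_0=x$ and $u_i=T_{i,\delta^i}u_{i-1}$, so that $u_N=Q_\delta x$. Inverse strong monotonicity gives
$$\|u_i-p\|^2\le\|u_{i-1}-p\|^2-\delta^i(\kappa_i-\delta^i)\|u_{i-1}-T_iu_{i-1}\|^2 .$$
Put $D(\delta,x)=2\langle x-Q_\delta x,x-p\rangle$. Summing over $i$, as in [6], we obtain
$$D(\delta,x)\ge\|x-Q_\delta x\|^2+\sum_{i=1}^N\delta^i(\kappa_i-\delta^i)\|u_{i-1}-T_iu_{i-1}\|^2. \tag{2.2}$$

Our main tool is the set of weights that leave a given point fixed,
$$K(q)=\{\delta\in[0,1]^N:Q_\delta q=q\}.$$
Since $\|u_{i-1}-T_iu_{i-1}\|\le2\|x-p\|$, changing one weight at a time gives $\|Q_\delta x-Q_{\delta'}x\|\le2\|x-p\|\,\|\delta-\delta'\|_1$. In particular,
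$$\|Q_\delta q-q\|\le2\|q-p\|\,d(\delta,K(q)). \tag{2.3}$$

**Lemma 2.7.** *The set $K(q)$ is a complex. If $q\notin F$, then:*

(a) *$K(q)\subset Z_E$ for some $E\in\mathcal E$;*

(b) *if all $T_i$ are odd, $K(q)$ is not generating.*

*Proof.* Let $\delta\in K(q)$ and $u_i=u_i(\delta,q)$. Then $D(\delta,q)=0$, so (2.2) gives
$$T_iu_{i-1}\ne u_{i-1}\quad\Longrightarrow\quad \delta^i=0\ \text{ or }\ \delta^i=1=\kappa_i. \tag{2.4}$$
Hence the coordinates of $\delta$ that lie in $(0,1)$ can be changed freely without changing any $u_i$. So $K(q)$ contains the smallest face containing $\delta$. It also contains $0$, and is therefore a complex.

(a) Let $j$ be the first index with $T_jq\ne q$. For every $\delta\in K(q)$ we have $u_{j-1}=q$, so $\delta^j=0$ or $\delta^j=1=\kappa_j$. If $j\notin\Lambda$, take $E=\{j\}$.

If $j\in\Lambda$, put $v=T_jq$ and $E=\{j\}\cup\{i\in\Lambda:i>j,\ T_iv\ne v\}$. Let $\delta\in K(q)$ have $\delta^j=1$. Then $u_j=v\ne q=u_N$, so there is a first $r>j$ with $u_r\ne v$. We have $T_rv\ne v$ and $\delta^r>0$, so (2.4) gives $r\in E$ and $\delta^r=1$. For $i\in E$ with $j<i<r$, the equality $u_i=u_{i-1}=v$ forces $\delta^i=0$. Hence $K(q)\subset Z_E$. Adjoining $\max\Lambda$ to $E$ can only enlarge $Z_E$.

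(b) Here $T_i0=0$. Let $X$ be the finite set of all $u_i(\varepsilon,q)$, where $0\le i\le N$ and $\varepsilon$ is a vertex of $K(q)$. The norms $\|u_i(\varepsilon,q)\|$ do not increase with $i$, and $u_N=u_0=q$. So all points of $X$ have norm $\|q\|$.

If $x,y,T_ix,T_iy\in X$, the two inequalities $\|T_ix\pm T_iy\|\le\|x\pm y\|$ give $\langle T_ix,T_iy\rangle=\langle x,y\rangle$. Therefore the restriction of $T_i$ to $X\cap T_i^{-1}(X)$ extends to an orthogonal operator $O_i$ on the finite-dimensional space $\operatorname{span}X$. Let $G$ act on this space by $g_i\mapsto O_i$. The word of each vertex of $K(q)$ fixes $q$.

Suppose that these words generate $G$. Then $O_iq=q$ for all $i$, and so $X=\{q\}$. Moreover, for each $i$ some vertex of $K(q)$ has $\varepsilon^i=1$. For that vertex, $T_iq=T_iu_{i-1}=u_i=q$. This contradicts $q\notin F$. □

The next lemma is a converse to (2.3) that is stable under weak convergence. Let $c_q(w)$ be the largest $c\in[0,1]$ such that
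$$D(\delta,w)\ge c\,d(\delta,K(q)),\qquad\forall\delta\in[0,1]^N .$$

**Lemma 2.8.** *If $w_n\rightharpoonup q$, then $\liminf_n c_q(w_n)>0$.*

*Proof.* Suppose not. After passing to a subsequence, there are weights $\delta_n\to\delta$ with
$$D(\delta_n,w_n)<\tfrac1n\,d(\delta_n,K(q)). \tag{2.5}$$
Put $u_i^n=u_i(\delta_n,w_n)$. These points are bounded, and $u_0^n-u_N^n\to0$ by (2.2). We apply demiclosedness in a product space, a device also used in [3]. The mapping
$$\mathbf Q(v_0,\dots,v_{N-1})=(T_{N,\delta^N}v_{N-1},\,T_{1,\delta^1}v_0,\dots,T_{N-1,\delta^{N-1}}v_{N-2})$$
is nonexpansive on $\Xi_1^N$, and $\mathbf u^n=(u_0^n,\dots,u_{N-1}^n)$ satisfies $\mathbf u^n-\mathbf Q\mathbf u^n\to0$. By Lemma 2.1, each weak cluster point of $\{\mathbf u^n\}$ is a fixed point of $\mathbf Q$ with first entry $q$. Hence $\delta\in K(q)$ and $u_i^n\rightharpoonup u_i:=u_i(\delta,q)$.

Let $\mathcal I=\{i:T_iu_{i-1}\ne u_{i-1}\}$. The coordinates of $\delta$ outside $\mathcal I$ can be changed without changing any $u_i$. Thus
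$$d(\delta_n,K(q))\le\sum_{i\in\mathcal I}|\delta_n^i-\delta^i| .$$
For $i\in\mathcal I$, Lemma 2.1 gives $\liminf_n\|u_{i-1}^n-T_iu_{i-1}^n\|>0$. Also, (2.4) gives $\delta_n^i(\kappa_i-\delta_n^i)\ge\frac12|\delta_n^i-\delta^i|$ for large $n$. By (2.2), there is $c>0$ with $D(\delta_n,w_n)\ge c\,d(\delta_n,K(q))$ for large $n$. This contradicts (2.5). □

From now on, $\{\alpha_m\}\subset(0,1)$ and $\{\delta_m\}\subset(0,1)^N$ are given. A *run* is a sequence generated by (1.3) that satisfies (i) and (ii), for some choice of the spaces, mappings, starting points and remaining parameters. We abbreviate $D_m=D(\delta_m,x_m)$.

**Lemma 2.9.** *Let $\bar\alpha:=\sup\alpha_m<1$, and consider a run with $p\in\Omega\cap F$. Then:*

(a) *$\lim\|x_m-p\|$ exists, $\sum\alpha_mD_m<\infty$, $x_{m+1}-x_m\to0$, and all weak cluster points lie in $\Omega$;*

(b) *there is a summable sequence $e_m\geq 0$ such that, for all $z\in\Omega$,*
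$$\|x_{m+1}-z\|\le\|x_m-z\|+2\|z-p\|\,\alpha_m\,d(\delta_m,K(z))+e_m; \tag{2.6}$$

(c) *if $x_m\rightharpoonup q$, then $\sum\alpha_m\,d(\delta_m,K(q))<\infty$.*

*Proof.* By nonexpansivity,
$$\|x_{m+1}-p\|\le\|y_m-p\|\le\|x_m-p\|+\vartheta_m\|x_m-x_{m-1}\|+\tau_m\|Sp-p\| .$$
So $\lim\|x_m-p\|$ exists and all the sequences in (1.3) are bounded. Put $v_m=(1-\alpha_m)x_m+\alpha_mQ_{\delta_m}x_m$. Then
$$e_m:=\|y_m-v_m\|\le\vartheta_m\|x_m-x_{m-1}\|+\tau_m\|Sw_m-Q_{\delta_m}w_m\|$$
is summable. By (2.2), $\|v_m-x_m\|^2\le\alpha_m^2D_m$, and therefore
$$\|v_m-p\|^2=\|x_m-p\|^2-\alpha_mD_m+\|v_m-x_m\|^2\le\|x_m-p\|^2-(1-\bar\alpha)\alpha_mD_m .$$
Lemma 2.2 now gives a constant $C$ with
$$\|x_{m+1}-p\|^2\le\|x_m-p\|^2-(1-\bar\alpha)\alpha_mD_m-\nu\|y_m-Ry_m\|^2+Ce_m .$$
Hence $\sum\alpha_mD_m<\infty$, $y_m-Ry_m\to0$ and $y_m-x_m\to0$. Together with Lemma 2.1, this proves (a).

For $z\in\Omega$ we have
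$$\|x_{m+1}-z\|\le\|v_m-z\|+e_m\le\|x_m-z\|+\alpha_m\|Q_{\delta_m}z-z\|+e_m,$$
so (b) follows from (2.3). Part (c) follows from (a) and Lemma 2.8. □

The following lemma supplies the counterexamples in Section 3.

**Lemma 2.10.** *Let $T_1,\dots,T_N$ be as above, with $\Xi_1=\mathbb R^n$ and $0\in F$. Suppose that $q\notin F$ and $\sum\alpha_m\,d(\delta_m,K(q))<\infty$. Then any summable $\{\tau_m\}\subset(0,1)$ can be altered in finitely many terms so that some run with $\mathcal J=\Omega\cap F=F$ and $\vartheta_m=0$ satisfies*
$$\|x_m-q\|\le\tfrac12\operatorname{dist}(q,F),\qquad\forall m .$$

*Proof.* Take $\Xi_2=\Xi_1$, $B=S=I$, $M_j=h_j=0$, $\vartheta_m=0$ and $x_0=x_1=q$. Then $R=I$, $\mathcal J=F$, and
$$x_{m+1}=x_m+\alpha_m(1-\tau_m)(Q_{\delta_m}x_m-x_m). \tag{2.7}$$
By nonexpansivity and (2.3) with $p=0$,
$$\|x_m-q\|\le2\|q\|\sum_k\alpha_k(1-\tau_k)\,d(\delta_k,K(q)).$$
The right side can be made arbitrarily small by taking finitely many $\tau_k$ close to $1$. □

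## 3. Main results

We first determine when the assertion of [12] is true.

**Theorem 3.1.** *The following are equivalent.*

(a) *Every run with $\mathcal J\ne\emptyset$ that satisfies* (iii) *converges weakly to a point of $\mathcal J$.*

(b) *$\sum_m\rho_E(\delta_m)=\infty$ for every $E\in\mathcal E$.*

*If* (b) *fails, then* (a) *fails for a run on the real line.*

*Proof.* Assume (b), and consider a run as in (a). Conditions (i)–(iii) give $\sum\|y_m-x_m\|<\infty$, so $\sum\|x_{m+1}-Rx_m\|<\infty$. By Lemma 2.2, $x_m\rightharpoonup q\in\Omega$, and then $w_m\rightharpoonup q$. Condition (iii) reads
$$(I-S)w_m+\frac{1-\tau_m}{\tau_m}\,(w_m-Q_{\delta_m}w_m)\to0 . \tag{3.1}$$
Thus $\|w_m-Q_{\delta_m}w_m\|=O(\tau_m)$, and so $D(\delta_m,w_m)=O(\tau_m)$. Lemma 2.8 yields
$$d(\delta_m,K(q))=O(\tau_m). \tag{3.2}$$
If $q\notin F$, then Lemma 2.7(a) and (ii) give $\sum\rho_E(\delta_m)<\infty$ for some $E\in\mathcal E$, contrary to (b). Hence $q\in F$.

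Let $z\in F$. Since $\langle w_m-Q_{\delta_m}w_m,w_m-z\rangle\ge0$ and $I-S$ is monotone, (3.1) gives
$$\langle(I-S)z,q-z\rangle\le\limsup_m\langle(I-S)w_m,w_m-z\rangle\le0 .$$
Replace $z$ by $q+t(z-q)\in F$, divide by $t$, and let $t\downarrow0$. This gives (1.1), so $q\in\mathcal J$.

Conversely, suppose that $\sum\rho_E(\delta_m)<\infty$ for some $E\in\mathcal E$. Let $j=\min E$ and $\Xi_1=\mathbb R$. If $j\notin\Lambda$, take $A_j=0$ and $A_i=I$ for $i\ne j$. If $E\subset\Lambda$, take
$$T_jx=-x,\qquad T_ix=|x|\quad(i\in E\setminus\{j\}),\qquad T_ix=x\quad(i\notin E). \tag{3.3}$$
In both cases $F=\{0\}$ and $Z_E\subset K(x)$ for every $x>0$. Indeed, if $\delta^j=0$, no factor moves $x$. On any other face in Definition 2.5, the factor with index $j$ sends $x$ to $-x$, the factor with index $i_r$ sends it back, and no other factor moves the point.

Choose a summable $\{\tau_m\}\subset(0,1)$ with $\rho_E(\delta_m)/\tau_m\to0$, which is possible because $\sum\rho_E(\delta_m)<\infty$. Lemma 2.10 with $q=1$ gives a run with $\mathcal J=\{0\}$ and $w_m=x_m\in[\frac12,\frac32]$. By (2.3), $|y_m-w_m|\le3\alpha_m\rho_E(\delta_m)$. So (iii) holds, and (a) fails. □

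We now drop (iii). The target becomes $\Omega\cap F$, which equals $\mathcal J$ when $S=I$.

**Theorem 3.2.** *Let $\sup\alpha_m<1$. Every run with $\dim\Xi_1<\infty$ and $\Omega\cap F\ne\emptyset$ converges. The limit belongs to $\Omega\cap F$ for all such runs if and only if*
$$\sum_m\alpha_m\,\rho_E(\delta_m)=\infty\qquad\text{for every }E\in\mathcal E .$$

*Proof.* Take $p\in\Omega\cap F$. By Lemma 2.9, the run has a cluster point $q\in\Omega$. By Lemma 2.8, there are $r,c>0$ such that $c_q(w)\ge c$ whenever $\|w-q\|<r$. So if $\|x_m-q\|<r$, then (2.6) gives
$$\|x_{m+1}-q\|\le\|x_m-q\|+\beta_m,\qquad \beta_m:=\frac{2\|q-p\|}{c}\,\alpha_mD_m+e_m ,$$
and $\sum\beta_m<\infty$. Given $0<\epsilon<r$, choose $k$ with $\|x_k-q\|+\sum_{m\ge k}\beta_m<\epsilon$. By induction, $\|x_m-q\|<\epsilon$ for all $m\ge k$. Hence $x_m\to q$.

If all the series diverge, Lemmas 2.9(c) and 2.7(a) show that $q\in F$. If one of them converges, apply Lemma 2.10 with $q=1$ to the mappings constructed in the proof of Theorem 3.1. □

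We say that the data are *odd* if $A_1,\dots,A_N,h_1,h_2$ are odd and $M_j(-x)=-M_j(x)$ for $j=1,2$ and all $x$. The nonexpansive mapping $S$ remains arbitrary. In this case $U,W,R$ and all $Q_\delta$ are odd, so $0\in\Omega\cap F$, $\Omega=-\Omega$ and $K(-z)=K(z)$.

**Theorem 3.3.** *Let $\sup\alpha_m<1$.*

(a) *Every run with odd data converges weakly.*

(b) *Let $\xi_i=l_i$ for all $i$. The weak limit belongs to $\Omega\cap F$ for all runs with odd data if and only if*
$$\sum_m\alpha_m\,d(\delta_m,K)=\infty\qquad\text{for every complex $K$ that is not generating.} \tag{3.4}$$
*If* (3.4) *fails, there is a counterexample in which the $T_i$ are permutation matrices.*

*Proof.* (a) Take $p=0$. Amemiya and Ando [1] argue by induction on the number of operators. We adapt that idea to the finite set of complexes, ordered by inclusion, and prove the following for each complex $K$.

*Claim. If $s_n\le t_n$, $s_n\to\infty$ and $\sum_{s_n\le m<t_n}\alpha_m\,d(\delta_m,K)\to0$, then $x_{t_n}-x_{s_n}\rightharpoonup0$.*

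For $K=[0,1]^N$ the sum vanishes. The Claim then shows that any two weak cluster points coincide, which proves (a).

Assume the Claim for all complexes properly contained in $K$. By passing to subsequences, it suffices to show that $a=b$ whenever $x_{s_n}\rightharpoonup a$ and $x_{t_n}\rightharpoonup b$. Both points lie in $\Omega$. Put
$$\sigma_n=\sum_{s_n\le m<t_n}\alpha_m\big(d(\delta_m,K)+D_m\big),\qquad\theta_n=\sqrt{\sigma_n}+\frac1n .$$
Then $\theta_n\to0$ and $\sigma_n/\theta_n\to0$.

*Case 1: $K\subset K(a)\cap K(b)$.* This case includes the base of the induction, $K=\{0\}$. For $z=a$ and for $z=-b$, summing (2.6) gives
$$\|x_{t_n}-z\|\le\|x_{s_n}-z\|+o(1).$$
Square both sides and use the existence of $\lim\|x_m\|$. We get $\langle b-a,z\rangle\ge0$. Adding the two inequalities gives $-\|b-a\|^2\ge0$, so $a=b$.

*Case 2: $K':=K\cap K(a)\ne K$.* Let $r_n$ be the largest integer $r\in[s_n,t_n]$ with
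$$\sum_{s_n\le m<r}\alpha_m\,d(\delta_m,K')\le\theta_n .$$
By the Claim for $K'$, we have $x_{m_n}\rightharpoonup a$ for every choice of $m_n\in[s_n,r_n]$. Choose $m_n$ to minimize $c_a(x_m)$ on this range. Lemma 2.8 then gives $c\in(0,1]$ such that $c_a(x_m)\ge c$ for all $m\in[s_n,r_n]$ and all large $n$.

If $r_n<t_n$ for such an $n$, the maximality of $r_n$ and (2.1) give
$$\theta_n<\sum_{m=s_n}^{r_n}\alpha_m\,d(\delta_m,K')\le N\sum_{m=s_n}^{r_n}\alpha_m\Big(d(\delta_m,K)+\frac{D_m}c\Big)\le\frac Nc\,\sigma_n .$$
This is impossible for large $n$. Hence $r_n=t_n$ eventually, and $b=a$.

*Case 3: $K':=K\cap K(b)\ne K$.* Let $r_n$ be the smallest integer $r\in[s_n,t_n]$ with $\sum_{r\le m<t_n}\alpha_m\,d(\delta_m,K')\le\theta_n$. By the Claim for $K'$ and the relation $x_{m+1}-x_m\to0$, we have $x_{m_n}\rightharpoonup b$ for every choice of $m_n\in[r_n-1,t_n]$. As before, $c_b(x_m)\ge c>0$ on these ranges for large $n$. If $r_n>s_n$, summing over $r_n-1\le m<t_n$ again gives $\theta_n<N\sigma_n/c$. Hence $r_n=s_n$ eventually, and $a=b$. This proves the Claim.

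(b) If (3.4) holds, Lemmas 2.9 and 2.7(b) show that the weak limit lies in $\Omega\cap F$.

Suppose that (3.4) fails for $K$. The words of the vertices of $K$ generate a subgroup that omits some $g_j$. By Lemma 2.3, they lie in a subgroup $H$ of finite index with $g_j\notin H$. Let $T_i$ be the permutation matrix of left multiplication by $g_i$ on $G/H$, and let $q$ be the basis vector of the coset $H$.

Then $T_jq\ne q$, while $Q_\varepsilon q=q$ for every vertex $\varepsilon$ of $K$. Since the $T_i$ are linear, $Q_\delta$ is affine in each coordinate of $\delta$. So on any face, $Q_\delta$ is a convex combination of its values at the vertices of that face. Hence $K\subset K(q)$, and Lemma 2.10 provides the counterexample. □

The assumption $\sup\alpha_m<1$ cannot simply be omitted from Theorems 3.2 and 3.3. For $N=1$ and $T_1=-I$, the sequence (2.7) oscillates if $x_1\neq0$ and $1-\alpha_m$, $1-\delta_m$ and $\tau_m$ are small and summable.

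## 4. Consequences

For $j=\min E$ we have $\delta^j(1-\delta^j)\le\rho_E(\delta)\le\delta^j$, and every index is the minimum of some $E\in\mathcal E$. Theorem 3.1 therefore gives the following.

**Corollary 4.1.** *For Theorem 3.1*(a) *to hold, it is sufficient that $\sum_m\delta_m^i(1-\delta_m^i)=\infty$ for all $i$, and necessary that $\sum_m\delta_m^i=\infty$ for all $i$. The latter condition is also sufficient if $|\Lambda|\le1$. For $N=2$ and $\Lambda=\{1,2\}$, the exact condition is*
$$\sum_m\delta_m^2=\infty\qquad\text{and}\qquad\sum_m\min\{\delta_m^1,\ 2-\delta_m^1-\delta_m^2\}=\infty .$$

The proof of Theorem 3.1 also locates the threshold when $\{\tau_m\}$ is prescribed.

**Corollary 4.2.** *Fix a summable sequence $\{\tau_m\}\subset(0,1)$. Theorem 3.1*(a)*, restricted to runs with this sequence, holds if $\limsup_m\rho_E(\delta_m)/\tau_m=\infty$ for every $E\in\mathcal E$. It fails if $\alpha_m\le\frac12$ for all $m$ and $\rho_E(\delta_m)/\tau_m\to0$ for some $E\in\mathcal E$.*

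*Proof.* Under the first assumption, (3.2) and Lemma 2.7(a) give $q\in F$, and the rest of the proof of Theorem 3.1 is unchanged.

Under the second, use the mappings on $\mathbb R$ from that proof. They are positively homogeneous. So $Q_{\delta_m}x=(1-t_m)x$ for $x>0$, where $0\le t_m\le\min\{2,2\rho_E(\delta_m)\}$. The factors $1-\alpha_m(1-\tau_m)t_m$ in (2.7) are positive, and $\sum t_m<\infty$. The run with $x_1=1$ therefore satisfies (iii) and has a positive limit, whereas $\mathcal J=\{0\}$. □

Finally, we show that the conditions cannot be replaced by short tests. Say that a property of $\{\delta_m\}$ is *decided by $L$ series* if there are functions $\varphi_1,\dots,\varphi_L:(0,1)^N\to[0,\infty)$ such that the property holds exactly when all the series $\sum_m\varphi_s(\delta_m)$ diverge. No regularity is required of these functions.

**Corollary 4.3.**

(a) *The least number of series deciding Theorem 3.1*(a) *is $|\mathcal E|$. If $\xi_i=l_i$ for all $i$, this number is $2^{N-1}$.*

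(b) *Let $\xi_i=l_i$ for all $i$, $\alpha_m=\frac12$, $N\ge5$ and $k=\lfloor(N-3)/2\rfloor$. The least number $L$ of series deciding whether all runs with odd data converge weakly to a point of $\Omega\cap F$ satisfies*
$$(2^k)!\le L\le2^{2^N}.$$

*Proof.* Each property says that $\sum_m d(\delta_m,K)=\infty$ for all $K$ in a certain family $\mathcal K$ of complexes. Call two members of $\mathcal K$ *incompatible* if no member contains their union.

We first show that $n$ pairwise incompatible members force $L\ge n$. For each such $K$, choose a sequence in $(0,1)^N$ whose distances to $K$ are summable and whose set of cluster points is $K$. This sequence lacks the property, so some $\varphi_s$ is summable along it. If the same $s$ served two incompatible members, $\varphi_s$ would be summable along the interleaving of their two sequences. But the interleaved sequence has the property, since no member of $\mathcal K$ contains all its cluster points. Hence $L\ge n$.

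(a) The upper bound is Theorem 3.1. For the lower bound, it suffices to show that $Z_E\not\subset Z_{E'}$ for distinct $E,E'\in\mathcal E$. Let $j=\min E$. If $j\ne\min E'$, the point with $\delta^j=0$ and all other coordinates $\frac12$ lies in $Z_E\setminus Z_{E'}$.

If $j=\min E'$, both sets contain $t=\max\Lambda$, and they differ at some $i$ with $j<i<t$. If $i\in E$, take $\delta^j=\delta^i=1$. If $i\in E'$, take $\delta^j=\delta^t=1$ and $\delta^i=\frac12$. With all remaining coordinates equal to $0$, we obtain a point of $Z_E\setminus Z_{E'}$ in either case.

(b) Among the complexes with a given vertex set there is a largest one, and only that one matters in (3.4). This gives the upper bound.

For the lower bound, let $X=\{0,1\}^k$, and fix two permutations $\pi_1,\pi_2$ that generate the symmetric group of $X$. For each permutation $\sigma$ of $X$, let $G$ act on $X$ as follows:

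* $g_i$ and $g_{N-k+i}$ flip the $i$-th coordinate, for $1\le i\le k$;
* $g_{k+1}$ and $g_{k+2}$ act as $\pi_1$ and $\pi_2$;
* $g_{k+3},\dots,g_{N-k}$ act as $\sigma$.

Let $K_\sigma$ be the set of vertices whose words fix $0\in X$. This complex is not generating, because $g_1$ moves $0$. It remains to show that for $\sigma\ne\sigma'$ the subgroup $H$ generated by the words of $K_\sigma\cup K_{\sigma'}$ is $G$.

For $x\in X$ put $a_x=g_k^{x_k}\cdots g_1^{x_1}$ and $b_x=g_N^{x_k}\cdots g_{N-k+1}^{x_1}$. Let $g$ be one of the middle generators $g_{k+1},\dots,g_{N-k}$, and suppose it acts as $\pi$ in one of the two actions. Then $b_xa_x$ and $b_{\pi(x)}\,g\,a_x$ are vertex words fixing $0$ in that action, so they lie in $H$. Hence
$$g\,a_xH=b_{\pi(x)}^{-1}H=a_{\pi(x)}H. \tag{4.1}$$

Write $x\sim y$ if $a_xH=a_yH$. By (4.1), this relation is preserved by $\pi_1$ and $\pi_2$, and so by every permutation of $X$. Applying (4.1) to $g_{k+3}$ in both actions gives $\sigma(x)\sim\sigma'(x)$ for all $x$. Thus two distinct points are equivalent, and therefore all points are.

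Since $a_0=1$, every $a_x$ lies in $H$. Then every $b_x$ lies in $H$, and by (4.1) so do the middle generators. Hence $H=G$, and the $(2^k)!$ complexes $K_\sigma$ are pairwise incompatible. □

## 5. Numerical examples

**Example 5.1.** Let $\Xi_1=\Xi_2=\mathbb R$, $N=2$, $l_i=\xi_i=0$, $A_1x=-x$ and $A_2x=|x|$. Take $B=S=I$ and $M_j=h_j=0$, so that $\mathcal J=\{0\}$. Let
$$\vartheta_m=0,\qquad\alpha_m=\tfrac12,\qquad\tau_m=(m+2)^{-3/2},\qquad t_m=\frac2{(m+2)^2(1-\tau_m)} .$$
For odd $m$, put $\delta_m=(s_m,1-s_m)$ with $s_m=t_m/2$. For even $m$, put $\delta_m=(1-s_m,1-s_m)$ with $s_m=(1-\sqrt{1-t_m})/2$.

In both cases $Q_{\delta_m}x=(1-t_m)x$ for $x>0$. Starting from $x_0=x_1=3$, we get $x_{m+1}=(1-(m+2)^{-2})x_m$, and hence
$$x_m=\frac{2(m+2)}{m+1},\qquad\frac{|y_m-w_m|}{\alpha_m\tau_m}=\frac{2x_m}{\sqrt{m+2}} .$$

TABLE 1. Values of these two expressions.

| $m$ | $x_m$ | Quotient in (iii) |
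|---|---|---|
| 2 | 2.6667 | 2.6667 |
| 7 | 2.2500 | 1.5000 |
| 98 | 2.0202 | 0.4040 |
| 9998 | 2.0002 | 0.0400 |

All hypotheses of [12, Theorem 3.1] hold, and both weight series diverge. Nevertheless, $x_m\to2\notin\mathcal J$.

These weights accumulate at $(0,1)$ and $(1,1)$, whose words $g_2$ and $g_2g_1$ generate $G$. So (3.4) holds, and with the same weights every run with odd data converges weakly to a point of $\Omega\cap F$.

**Example 5.2.** The free group in (3.4) cannot be replaced by $\mathbb Z^N$. The vertices
$$(1,0,1,0),\quad(0,1,0,1),\quad(1,1,1,0),\quad(0,1,1,1)$$
generate $\mathbb Z^4$. On $\mathbb R^3$, let $T_1=T_3$ exchange the first two coordinates, and let $T_2=T_4$ exchange the first and third. The compositions at all four vertices fix $(1,0,0)$, although no $T_i$ does. By Lemma 2.10, the method can fail for any weights whose distances to this set of vertices are summable.

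## 6. Conclusion

We determined the weight sequences for which the convergence theorem of [12] holds. When all $\xi_i=l_i$, every failure is already exhibited by the mappings $x$, $-x$ and $|x|$ on the real line.

Without (iii), and with $\sup\alpha_m<1$ and $\Omega\cap F\ne\emptyset$, the method converges for arbitrary weights in finite dimension, and converges weakly for odd data. When all $\xi_i=l_i$, the exact condition for odd data to reach $\Omega\cap F$ is weaker than the one for general finite-dimensional data, but it needs doubly exponentially many series. We make no convergence claim for general nonlinear data in infinite dimension without (iii).
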